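# Technical Note: Exact Approximation Thresholds for Pricing with Sales Constraints Under Generalized Extreme Value Models

Claude

*Autonomous unpublished manuscript*

Zhang, Rusmevichientong and Topaloglu showed that pricing under a generalized extreme value (GEV) model, with convex constraints on expected sales, is a convex program when all products have the same price sensitivity. We determine how much of this result survives when the sensitivities differ by a factor of at most $\kappa$. If the constraint set contains the origin, then under any GEV model a single convex program yields prices that are optimal within Specht's ratio $S(\kappa)=(\kappa-1)\kappa^{1/(\kappa-1)}/(e\ln\kappa)$. For every $\kappa>1$, every smaller factor is NP-hard, even for nested logit models with two products per nest and linear constraints. For the same constraint sets, we find the best factor for models assembled from copies of any fixed GEV block, and for nested logit models with any given lower bound on the dissimilarity parameters. For inventory constraints we prove a dichotomy: for each block, either profit is concave in the market shares, or there is no polynomial-time approximation scheme unless P = NP. With inventory constraints, the factor $1+(\ln\kappa)/e$ is achievable in expectation under any GEV model, and the best factor for nested logit models is asymptotic to $\ln\kappa/(2\ln\ln\kappa)$.

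*Key words:* generalized extreme value models, price optimization, network revenue management, hardness of approximation

## 1. Introduction

A firm that prices substitutable products often faces limits on what it may sell. Products draw on shared inventories, and contracts can restrict the sales mix. The standard approach to such problems takes the market shares as the decision variables. The constraints are then convex, and the difficulty of the problem rests on the shape of the profit function.

Zhang, Rusmevichientong and Topaloglu (2018), henceforth ZRT, proved that this function is concave under every GEV model with a common price sensitivity. They extended the result to generating functions that separate into blocks with one sensitivity per block, and they asked how far one can go toward general sensitivities. This note answers the question for their constrained problem. Throughout, $\kappa$ bounds the ratio of the largest sensitivity to the smallest. Like ZRT, we regard convex programs as efficiently solvable.

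**Our Contributions:** We first consider convex constraint sets that contain the origin. Under an arbitrary GEV model, we construct a concave upper bound on the profit. Maximizing this bound and then raising the prices by explicit amounts gives feasible prices that are optimal within the factor

$$S(\kappa)=\max_{x\in[0,1]}\frac{1+(\kappa-1)x}{\kappa^{x}}=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\ln\kappa};\tag{1}$$

see Theorem 3.1. These prices earn more than 94% of the optimal profit when $\kappa=2$, and more than 86% when $\kappa=3$. Our main lower bound shows that, for every $\kappa>1$, any improvement on $S(\kappa)$ is NP-hard; see Corollary 4.4.

The lower bound comes from a finer result. Fix any generating function and any sensitivities for its products, and consider the separable models made of copies of this block. The best factor for these models is exactly $e^{\Delta}$, where $\Delta$ is the largest distance between a function determined by the block and its convex envelope; see Theorem 4.1. For nested logit models, this gives the best factor for every value of $\kappa$ and every lower bound on the dissimilarity parameters; see Theorem 4.3.

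We then consider the inventory constraints of network revenue management. We again characterize the best factor for each block. It equals one precisely when profit is concave in the market shares; see Theorem 5.1. Thus, for these models, an approximation scheme exists only where the convex program of ZRT already applies, unless P = NP. For small $\kappa$, inventory constraints are nearly as hard as general ones: at $\kappa=2$, the best factor over all GEV models lies between 1.059 and 1.062. For large $\kappa$ they are much easier. While $S(\kappa)$ grows like $\kappa/(e\ln\kappa)$, the factor $1+(\ln\kappa)/e$ is achievable in expectation under any GEV model, and the best factor for nested logit models is asymptotic to $\ln\kappa/(2\ln\ln\kappa)$; see Theorems 5.2 and 5.3.

**Literature Review:** The closest work identifies conditions for concavity in the market shares. Besides ZRT, Li and Huh (2011) treat nested logit models with one sensitivity per nest, Keller et al. (2014) treat attraction models, and Keller (2013) gives sufficient conditions for nested logit models with unequal sensitivities. Without sales constraints, Gallego and Wang (2014) show that nested logit profit can have several local maxima, and Rayfield et al. (2015) give an approximation scheme that allows arbitrary sensitivities and price bounds. Our results rule out such a scheme under inventory constraints, unless P = NP.

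Recent work attacks the non-convex case by global optimization. Pham and Mai (2026a) use piecewise-linear approximations for generalized nested logit models. Pham and Mai (2026b) give a branch-and-bound method for constrained nested logit pricing, with a complexity bound that is exponential in the number of nests. Gallego and Berbeglia (2021) give logarithmic guarantees for general demand models in terms of the range of the optimal prices, without sales constraints. Hardness results for other choice models include Aouad et al. (2018) for assortments under rankings and Zhu et al. (2026) for discrete prices under logit mixtures. None of these papers gives matching upper and lower bounds for GEV pricing with sales constraints.

We use several known ideas. The constant (1) is the sharp bound of Specht (1960) on the ratio of arithmetic to geometric means. The link between inverse demand and convex conjugates appears in Hofbauer and Sandholm (2002). Aubin and Ekeland (1976) use the distance to the convex envelope to bound duality gaps in separable programs. Our reduction uses the long code of Bellare et al. (1998) and a many-prover consistency argument in the style of Feige (1998). Brieden (2002) proves related hardness results for maximizing norms over polytopes. The density in Theorem 5.2 is the normalized maximum likelihood density of Shtarkov (1987).

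**Organization:** Section 2 sets up the model, and Section 3 gives the guarantee for arbitrary GEV models. Section 4 proves the matching lower bounds. Section 5 treats inventory constraints, and Section 6 lists what remains open.

## 2. Generalized Extreme Value Models

For vectors $u$ and $v$, we write $u\circ v$ for the componentwise product and $|v|$ for the sum of the entries. Exponentials and inequalities are componentwise.

There are $n$ products. A generating function $G:\mathbb R^n_+\to\mathbb R_+$ is homogeneous of degree one and unbounded in each argument. Its mixed partial derivatives in distinct variables are nonnegative at odd orders and nonpositive at even orders (McFadden 1978). Following ZRT, we take $G$ to be twice continuously differentiable, with $\partial_iG>0$, on the positive orthant.

Product $i$ has intercept $\alpha_i$ and price sensitivity $\beta_i$. We choose the unit of money so that $\beta_i\in[1,\kappa]$, and we put $w_i=1/\beta_i$. At prices $p\in\mathbb R^n$, the market shares are

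$$q_i=\frac{Y_i\,\partial_iG(Y)}{1+G(Y)},\qquad Y_i=e^{\alpha_i-\beta_ip_i},$$

and the no-purchase probability is $q_0=1-|q|$. Prices are measured net of unit costs, which only shifts the intercepts.

Let $H(s)=G(e^s)$, and let $H^*(v)=\sup_s\{\langle v,s\rangle-H(s)\}$ be its conjugate. Theorem 4.1 of ZRT states that, under a common sensitivity, each $q>0$ with $|q|<1$ arises from exactly one price vector, which can be computed by convex minimization. The next lemma puts this fact in the form that we need.

**Lemma 2.1 (Profit in Terms of Market Shares)**

*(a) For all $Y,Z>0$, we have $G(Z)\ge\langle\nabla G(Y),Z\rangle$.*

*(b) For each $v>0$, the equation $\nabla H(s)=v$ has a unique solution $s(v)$, which is continuously differentiable in $v$. Moreover, $H(s(v))=|v|$, $H^*(v)=\langle v,s(v)\rangle-|v|$ and $\nabla H^*(v)=s(v)$.*

*(c) The function $F(v)=\sum_iw_iv_i(\alpha_i-s_i(v))$ is bounded above. For $t>0$, it satisfies*

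$$F(tv)=t\,\big(F(v)-\langle w,v\rangle\ln t\big).\tag{2}$$

*The expected profit at market shares $q$ is*

$$R(q)=q_0F(q/q_0)=F(q)+\langle w,q\rangle\ln q_0.\tag{3}$$

*Proof:* As ZRT observe, the matrix $\mathrm{diag}(Y)\nabla^2G(Y)\,\mathrm{diag}(Y)$ has zero row sums and nonpositive off-diagonal entries, so it is positive semidefinite. Hence $G$ is convex, and Euler's identity $G(Y)=\langle\nabla G(Y),Y\rangle$ gives (a).

The Hessian of $H$ is this matrix plus $\mathrm{diag}(Y\circ\nabla G(Y))$, so it is positive definite. Euler's identity gives $|\nabla H(s)|=H(s)$. Therefore $\nabla H(s)=v$ holds exactly when the shares at $Y=e^s$ equal $v/(1+|v|)$. Part (b) now follows from the theorem of ZRT, the inverse function theorem, and the first-order condition in the definition of $H^*$.

Homogeneity gives $s_i(tv)=s_i(v)+\ln t$, which proves (2). The prices that produce the shares $q$ are $p_i=w_i(\alpha_i-s_i(q/q_0))$, which proves (3). Finally, $(\alpha_i-s_i)e^{s_i}\le e^{\alpha_i-1}$, so (a) gives $F(v)\le G\big((w_ie^{\alpha_i-1})_i\big)$. □

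We study the problem

$$\mathrm{OPT}=\sup\{R(q):q\in Q,\ q>0,\ |q|<1\}.\tag{Constrained}$$

We call $Q$ *admissible* if it is convex and contains both the origin and a positive vector. In this case $0<\mathrm{OPT}<\infty$ by Lemma 2.1. We say that $Q$ consists of *inventory constraints* if $Q=\{q\ge0:Aq\le b\}$ with $A\ge0$ and $b>0$. Such sets are admissible.

A factor $\rho\ge1$ is *achievable* if, for each fixed $\varepsilon>0$, we can efficiently compute a feasible solution with profit at least $\mathrm{OPT}/(\rho+\varepsilon)$. The slack $\varepsilon$ absorbs numerical error and suprema that are not attained. We assume that $G$ and its derivatives can be evaluated, and we count convex programs as efficiently solvable. For a fixed block, as defined in Section 4, we also count as one step any optimization problem whose dimension depends only on the block.

A factor $\rho$ is *NP-hard* if it is NP-hard to distinguish $\mathrm{OPT}>\rho z$ from $\mathrm{OPT}\le z$. In our hardness results the constraints are linear, and their coefficients, the weights $e^{\alpha_i}$ and the number $z>0$ are rational. A class of instances has *threshold* $\rho$ if $\rho$ is achievable and every factor in $[1,\rho)$ is NP-hard.

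## 3. Constrained Pricing Under an Arbitrary GEV Model

The function $F$ need not be concave. We replace it by

$$\widehat F(v)=\sum_iw_iv_i\big(\alpha_i+\ln w_i-s_i(w\circ v)\big)=\sum_iw_iv_i(\alpha_i+\ln w_i-1)-H^*(w\circ v).\tag{4}$$

The value and the gradient of $\widehat F$ require one evaluation of the inverse mapping of ZRT, at the reweighted vector $w\circ v$. When the sensitivities are equal, $\widehat F=F$.

**Theorem 3.1 (Specht's Ratio is Achievable)** *The function $\widehat F$ is concave, and*

$$F(v)\le\widehat F(v)\le F(v)+\langle w,v\rangle\ln S(\kappa)\qquad\text{for all }v>0.$$

*Consequently, the factor $S(\kappa)$ is achievable for every GEV model and every admissible set.*

The last assertion rests on the following lemma, which turns an additive error into a multiplicative guarantee.

**Lemma 3.2 (Price Correction)** *Let $Q$ be admissible, and let $\overline F$ be concave with $F(v)\le\overline F(v)\le F(v)+\Delta\langle w,v\rangle$. Then $\overline R(q)=q_0\overline F(q/q_0)$ is a concave upper bound on $R$. Let $q$ be feasible with $\overline R(q)\ge0$, and let $p$ be its prices. Then the prices $p+\Delta w$ are feasible and earn at least $e^{-\Delta}\,\overline R(q)$.*

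*Proof:* The function $\overline R$ is the perspective of $\overline F$ composed with an affine map, so it is concave. It bounds $R$ by (3).

The price increase multiplies $Y$, and hence $v=q/q_0$, by $e^{-\Delta}$. The new shares are therefore $\theta q$, where

$$\theta=\frac{1+|v|}{e^{\Delta}+|v|}\in[e^{-\Delta},1].$$

They lie in $Q$, because $Q$ is convex and contains the origin. The new profit is $\theta\,(R(q)+\Delta\langle w,q\rangle)\ge\theta\,\overline R(q)$. □

*Proof of Theorem 3.1:* Concavity follows from (4), since $H^*$ is convex. Write $s=s(v)$, so that

$$\widehat F(v)-F(v)=\sum_iw_iv_i(s_i+\ln w_i-1)-H^*(w\circ v).\tag{5}$$

For any $s'$, Lemma 2.1(a) gives $H(s')\ge\sum_iv_ie^{s_i'-s_i}$. Maximizing over each $s'_i$ separately, we obtain

$$\langle w\circ v,s'\rangle-H(s')\le\sum_iv_i\big(w_is_i'-e^{s_i'-s_i}\big)\le\sum_iw_iv_i(s_i+\ln w_i-1).$$

Thus (5) is nonnegative.

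For the upper bound, let $y=\langle w,v\rangle$ and $\mu=w\circ v/y$. Then $\mu$ is a probability vector and $\langle\beta,\mu\rangle=|v|/y$. The choice $s_i'=s_i-\ln\langle\beta,\mu\rangle$ has $H(s')=y$, so

$$H^*(w\circ v)\ge\langle w\circ v,s\rangle-y\ln\langle\beta,\mu\rangle-y.$$

Hence (5) is at most $y\,\big(\ln\langle\beta,\mu\rangle-\sum_i\mu_i\ln\beta_i\big)$. Write $\beta_i=1+(\kappa-1)x_i$ with $x_i\in[0,1]$. Concavity of the logarithm gives $\ln\beta_i\ge x_i\ln\kappa$. Using (1) with $x=\sum_i\mu_ix_i$, we conclude that (5) is at most $y\ln S(\kappa)$.

To obtain prices, maximize $q_0\widehat F(q/q_0)$ over the feasible shares and apply Lemma 3.2 with $\Delta=\ln S(\kappa)$. □

## 4. Lower Bounds Under Separable Generating Functions

A *block* is a generating function $B$ of $m$ variables together with sensitivities $\beta\in[1,\kappa]^m$. A model is *built from* the block if $G(Y)=\sum_kB(Y^k)$, where the vectors $Y^k$ belong to disjoint groups of $m$ products and each group has the sensitivities $\beta$. The block is fixed. The number of copies, the intercepts and the constraints form the input.

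For any separable generating function, the equation $\nabla H(s)=v$ splits over the groups, so $F$ is a sum with one term per group. We write $F_B$ for the function $F$ of a single copy with intercepts $\alpha\in\mathbb R^m$.

### 4.1 The Threshold of a Block

For a positive probability vector $\mu\in\mathbb R^m$, let $\Phi(\mu)=\sum_i\mu_i\,s_i(\beta\circ\mu)$, where $s$ is the inverse mapping of $B$. With $y=\langle w,v\rangle$ and $\mu=w\circ v/y$, equation (2) gives

$$F_B(v)=y\,\big(\langle\alpha,\mu\rangle-\Phi(\mu)-\ln y\big).\tag{6}$$

Let $\operatorname{conv}\Phi$ be the convex envelope of $\Phi$, and define

$$\Delta=\sup\,(\Phi-\operatorname{conv}\Phi)=\sup\big\{\Phi(\mathbb E\mu)-\mathbb E\,\Phi(\mu)\big\}.$$

The last supremum is over random positive probability vectors with finitely many values.

By (6), the expression in braces equals $\mathbb EF_B(\xi)-F_B(\mathbb E\xi)$ for $\xi=\beta\circ\mu$. Theorem 3.1 and Jensen's inequality therefore give $\Delta\le\ln S(\kappa)$. Equation (6) also shows that $\Delta=0$ exactly when $F_B$ is concave. Since $R$ and $F$ are perspectives of each other, this happens exactly when profit is concave in the market shares.

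**Theorem 4.1 (Exact Threshold of a Block)** *For models built from a fixed block, with admissible constraint sets, the threshold is $e^{\Delta}$.*

The lower bound uses constraints with the following property. In one case, the sales of the copies can be spread out according to a prescribed distribution. In the other case, they can hardly exceed the mean of that distribution. The next lemma shows that the two cases are hard to tell apart. Its proof is in Appendix A.

**Lemma 4.2 (Hardness of Spreading Sales)** *Let $\xi$ be a random vector with finitely many values, all positive and rational, taken with rational probabilities. Let $\bar\xi=\mathbb E\xi\in\mathbb R^m$, and fix $\varepsilon>0$. There is a polynomial-time reduction from an NP-hard problem that outputs positive rational probabilities $(\lambda_k)_{k\in K}$ and a rational polytope*

$$P=\{v=(v_k)_{k\in K}\in(\mathbb R^m_+)^K:Av\le b\},\qquad A\ge0,\quad b>0.$$

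*The polytope contains the point with $v_k=\bar\xi$ for all $k$. When $k$ is drawn from $\lambda$, the following hold.*

*(YES) For a yes-instance, there is $v\in P$ such that $v_k$ has the same distribution as $\xi$.*

*(NO) For a no-instance, every $v\in P$ satisfies $\mathbb E_k\sum_i(v_{ki}-\bar\xi_i)^+\le\varepsilon$.*

We turn the output of the lemma into a choice model as follows. Given intercepts $\alpha$ and a small $\zeta>0$, take one copy of the block for each $k\in K$, with intercepts $\alpha_i+\ln(\zeta\lambda_k)$. Write the market shares of copy $k$ as $\zeta\lambda_kv_k$. By (2) and (3),

$$R(q)=\zeta\,\big(\mathbb E_kF_B(v_k)+\mathbb E_k\langle w,v_k\rangle\ln q_0\big),\qquad q_0=1-\zeta\,\mathbb E_k|v_k|.\tag{7}$$

The second term in parentheses is nonpositive. It tends to zero with $\zeta$ when $\mathbb E_kv_k$ is fixed.

*Proof of Theorem 4.1:* For achievability, replace $\Phi$ by $\operatorname{conv}\Phi$ in (6), and call the result $\overline F_B$. The term $y\langle\alpha,\mu\rangle$ is linear in $v$, the term $y\operatorname{conv}\Phi(\mu)$ is the perspective of a convex function, and $y\ln y$ is convex. Thus $\overline F_B$ is concave, and $F_B\le\overline F_B\le F_B+\Delta y$. We sum over the copies and apply Lemma 3.2.

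For hardness, fix $1\le\rho<e^\Delta$ and choose a random $\mu$ with $\Phi(\mathbb E\mu)-\mathbb E\Phi(\mu)>\ln\rho$. Set $\alpha=0$ and $\xi=\beta\circ\mu$. Maximizing (6) over $y$ gives

$$\psi(v):=\max_{t>0}F_B(tv)=\exp\Big(-1-\Phi\big(w\circ v/\langle w,v\rangle\big)\Big).$$

The function $\psi$ is continuous, positive and bounded. Since $\langle w,\xi\rangle=1$, the same calculation gives $\max_t\mathbb EF_B(t\xi)=\exp(-1-\mathbb E\Phi(\mu))$. Hence, for some $t^*>0$,

$$\mathbb EF_B(t^*\xi)>\rho\,\psi(\bar\xi).\tag{8}$$

By continuity, we may perturb the values and probabilities of $\xi$ to be rational while keeping (8).

Apply Lemma 4.2 and use the model in (7). Let $Q$ be the set of shares for which

$$v\ge0,\qquad Av\le t\,b,\qquad\mathbb E_kv_k=t\,\bar\xi,\qquad\text{where }t=\mathbb E_k|v_k|/|\bar\xi|.\tag{9}$$

These constraints are linear and homogeneous, and $v_k\equiv\bar\xi$ satisfies them. So $Q$ is admissible.

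For a yes-instance, multiply the point given by the lemma by $t^*$. By (7), we get $\mathrm{OPT}\ge\zeta\,(\mathbb EF_B(t^*\xi)-O(\zeta))$, where the implied constant does not depend on the instance.

For a no-instance, let $v$ be positive and feasible. Then $v/t$ lies in $P$ and has mean $\bar\xi$. Its positive and negative deviations from $\bar\xi$ have equal expectations, so $\mathbb E_k\|v_k/t-\bar\xi\|_1\le2\varepsilon$. Since $\psi$ is bounded and continuous at $\bar\xi$, Markov's inequality gives

$$R(q)\le\zeta\,\mathbb E_k\psi(v_k/t)\le\zeta\,(\psi(\bar\xi)+o(1))\qquad\text{as }\varepsilon\to0,$$

uniformly over the instance and over $v$. By (8), sufficiently small constants $\varepsilon$ and $\zeta$ separate the two cases by a factor larger than $\rho$. □

The assumption that $Q$ contains the origin cannot be dropped. Suppose that $\Delta>0$, and give all products of the block a common intercept strictly between $\mathbb E\Phi(\mu)$ and $\Phi(\mathbb E\mu)$. Then $F_B(\bar\xi)<0<\mathbb EF_B(\xi)$. Add the constraint $t=1$ to (9), and repeat the argument with $t^*=1$ and $F_B$ in place of $\psi$. This shows that it is NP-hard even to decide whether a positive profit is possible.

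### 4.2 Nested Logit Models and the Optimality of Specht's Ratio

A nested logit model is a sum of nests $B(Y)=(\sum_iY_i^{1/\tau})^\tau$ on disjoint sets of products. Each nest has its own size, sensitivities and dissimilarity parameter $\tau\in(0,1]$. Substitution shows that $s_i(v)=\tau\ln v_i+(1-\tau)\ln|v|$, so

$$\Phi(\mu)=\tau\sum_i\mu_i\ln(\beta_i\mu_i)+(1-\tau)\ln\langle\beta,\mu\rangle.\tag{10}$$

For $x\in[0,1]$, define

$$\varphi(x)=\tau\big(x\ln x+(1-x)\ln(1-x)\big)+(1-\tau)\ln\big(1+(\kappa-1)x\big),$$

and let $S_\tau(\kappa)=\exp\max_{[0,1]}(\varphi-\operatorname{conv}\varphi)$.

**Theorem 4.3 (Exact Threshold for Nested Logit)** *Fix $\kappa>1$ and $\tau\in(0,1]$. For nested logit models with sensitivities in $[1,\kappa]$, dissimilarity parameters at least $\tau$, and admissible constraint sets, the threshold is $S_\tau(\kappa)$. The hardness holds with two products per nest. Moreover,*

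$$2^{-\tau}S(\kappa)^{1-\tau}\le S_\tau(\kappa)\le S(\kappa)^{1-\tau},$$

*and $S_\tau(\kappa)=1$ if and only if $\tau\ge\big(\frac{\kappa-1}{\kappa+1}\big)^2$.*

*Proof:* Consider the nest with sensitivities $(1,\kappa)$ and parameter $\tau$. Here $\Phi(1-x,x)$ differs from $\varphi(x)$ by a linear function. Since $\varphi$ is continuous on $[0,1]$, this nest has $\Delta=\ln S_\tau(\kappa)$, and Theorem 4.1 gives the hardness.

Next, consider any nest with parameter $\tau'\ge\tau$. For a random $\mu$, equation (10) gives

$$\Phi(\mathbb E\mu)-\mathbb E\Phi(\mu)=(1-\tau')\big(\ln\mathbb E\langle\beta,\mu\rangle-\mathbb E\ln\langle\beta,\mu\rangle\big)-\tau'\,\mathbb E\,\mathrm{KL}(\mu\,\|\,\mathbb E\mu),$$

where KL denotes relative entropy. The quantities multiplying $1-\tau'$ and $\tau'$ are both nonnegative, so replacing $\tau'$ by $\tau$ cannot decrease the expression.

Draw $i$ from $\mu$ and toss a coin with bias $(\beta_i-1)/(\kappa-1)$. The probability $x$ of heads satisfies $\langle\beta,\mu\rangle=1+(\kappa-1)x$. By the data processing inequality, $\mathrm{KL}(\mu\,\|\,\mathbb E\mu)$ is at least the relative entropy between coins with biases $x$ and $\mathbb Ex$. The expression above is therefore at most $\varphi(\mathbb Ex)-\mathbb E\varphi(x)$. Thus every nest has $\Delta\le\ln S_\tau(\kappa)$, and Lemma 3.2 applies to the sum of the functions $\overline F_B$ over the nests.

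Because nests can be large, we check that this convex program has a small description. For $u\in[1,\kappa]$, we have $\ln u=\min_{c\in[1,\kappa]}(\ln c+u/c-1)$. Applying this to the last term of (10) writes $\Phi=\min_c\Phi_c$, with each $\Phi_c$ explicit and convex. Restricting $c$ to a grid of spacing $\varepsilon$ changes $\Phi$ by at most $\varepsilon$. After this restriction, $y\operatorname{conv}\Phi(\mu)$ is the minimum of the convex function $\sum_c|z^c|\,\Phi_c(z^c/|z^c|)$ over vectors $z^c\ge0$ with $\sum_cz^c=w\circ v$. The program has $O(n\kappa/\varepsilon)$ variables.

The entropy term of $\varphi$ is convex, with values in $[-\tau\ln2,0]$ and zeros at the endpoints. The other term is concave, and by (1) its largest distance from its chord is $(1-\tau)\ln S(\kappa)$. These facts give the two bounds on $S_\tau(\kappa)$. Finally,

$$\varphi''(x)=\frac{\tau}{x(1-x)}-\frac{(1-\tau)(\kappa-1)^2}{(1-x+\kappa x)^2},\qquad\min_{0<x<1}\frac{(1-x+\kappa x)^2}{x(1-x)}=4\kappa.$$

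So $\varphi$ is convex exactly when $4\kappa\tau\ge(1-\tau)(\kappa-1)^2$, which is the stated condition. □

Since $S_\tau(\kappa)\to S(\kappa)$ as $\tau\to0$, Theorems 3.1 and 4.3 combine to give the following result.

**Corollary 4.4 (Specht's Ratio is Optimal)** *For every $\kappa>1$, the threshold for GEV models with sensitivities in $[1,\kappa]$ and admissible constraint sets is $S(\kappa)$. Each smaller factor is NP-hard for nested logit models with two products per nest, a constant dissimilarity parameter that depends on the factor, and homogeneous linear constraints.*

## 5. Inventory Constraints

The constraints (9) force the firm to sell a mix of products. Under inventory constraints, the firm can always sell less of any product. Specifically, let $q$ be feasible, let $v=q/q_0$, and let $0<v'\le v$. Then $q'=q_0v'$ is feasible and $q'_0\ge q_0$. By (2) and (3),

$$R(q')\ge F(q')+\langle w,q'\rangle\ln q_0=q_0F(v').\tag{11}$$

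### 5.1 A Dichotomy for Blocks

For a block with intercepts $\alpha$, let $F_B^\downarrow(v)=\sup\{F_B(v'):0<v'\le v\}$. This function is nondecreasing. By (2), it is positive and satisfies $F_B^\downarrow(tv)\le tF_B^\downarrow(v)$ for $t\ge1$, so it is continuous. Define

$$\Gamma=\sup_{\alpha,\,\xi}\ \frac{\mathbb EF_B(\xi)}{F_B^\downarrow(\mathbb E\xi)},$$

where $\xi$ ranges over positive random vectors with finitely many values.

**Theorem 5.1 (Concave or Hard to Approximate)** *For models built from a fixed block, with inventory constraints, the threshold is $\Gamma$. We have $\Gamma\le e^\Delta$, and $\Gamma>1$ whenever $\Delta>0$. Thus either profit is concave in the market shares, or some factor larger than one is NP-hard.*

*Proof:* The function $\overline F_B$ from the proof of Theorem 4.1 is concave and bounds $F_B$. Taking $\xi=y\,\beta\circ\mu$ with $y$ fixed and $\mu$ random, we see that

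$$\overline F_B(v)=\sup\{\mathbb EF_B(\xi):\mathbb E\xi=v\}.$$

Hence $\overline F_B\le\Gamma F_B^\downarrow$. To achieve $\Gamma$, solve the convex program of Theorem 4.1. Then, in each copy, solve the $m$-dimensional problem that defines $F_B^\downarrow$, and apply (11). The bound $\Gamma\le e^\Delta$ follows from

$$\overline F_B(v)\le F_B(v)+\Delta\langle w,v\rangle=e^\Delta F_B(e^{-\Delta}v).$$

For hardness, fix $1\le\rho<\Gamma$ and choose $\alpha$ and $\xi$ with $\mathbb EF_B(\xi)>\rho F_B^\downarrow(\bar\xi)$. By continuity, we may take $e^\alpha$ and the distribution of $\xi$ to be rational. Use the model in (7) with the constraints $v\in P$, which are inventory constraints. A yes-instance has $\mathrm{OPT}\ge\zeta(\mathbb EF_B(\xi)-O(\zeta))$.

In a no-instance, for any $\eta>0$, the inequality $v_k\le(1+\eta)\bar\xi$ fails with probability at most $\varepsilon/(\eta\min_i\bar\xi_i)$. Therefore

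$$\mathrm{OPT}\le\zeta\Big((1+\eta)F_B^\downarrow(\bar\xi)+\frac{\varepsilon\,\sup F_B}{\eta\min_i\bar\xi_i}\Big).$$

Choosing $\eta$ small, and then $\varepsilon$ and $\zeta$ small, separates the two cases by a factor larger than $\rho$.

Finally, suppose that $\Delta>0$. Take $\alpha=0$ and choose $\xi$ with $\mathbb EF_B(\xi)>F_B(\bar\xi)$. Now raise all intercepts by $a$. In the ratio that defines $\Gamma$, the numerator minus the denominator becomes

$$\mathbb EF_B(\xi)-\sup_{0<v\le\bar\xi}\big\{F_B(v)-a\langle w,\bar\xi-v\rangle\big\}.$$

Since $F_B$ is bounded above and continuous at $\bar\xi$, the supremum tends to $F_B(\bar\xi)$ as $a\to\infty$. So the ratio exceeds one for large $a$. □

### 5.2 Dependence on the Ratio of the Sensitivities

For large $\kappa$, selective reductions in sales do much better than the uniform reduction in Lemma 3.2.

**Theorem 5.2 (A Logarithmic Guarantee)** *Under any GEV model with inventory constraints, the factor $1+(\ln\kappa)/e$ is achievable in expectation by a randomized algorithm whose output is always feasible.*

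*Proof:* Solve the convex program of Theorem 3.1 to obtain $q$, and let $v=q/q_0$. Define $g(t)=\max_{u\in[1/\kappa,1]}ue^{-ut}$. This function equals $e^{-t}$ on $[0,1]$, equals $1/(et)$ on $[1,\kappa]$, and equals $e^{-t/\kappa}/\kappa$ on $[\kappa,\infty)$. Its integral is $\rho=1+(\ln\kappa)/e$.

Let $z_i(t)=v_iw_ie^{-w_it}$. Draw $t$ from the density $g/\rho$, and set $v'=z(t)/g(t)$. Then $v'\le v$. By (11), it suffices to show that $\mathbb EF(v')\ge\widehat F(v)/\rho$.

Using (2), the bound $\ln g(t)\ge\ln w_i-w_it$, and $\nabla H^*=s$, we get

$$\begin{aligned}g(t)F\big(z(t)/g(t)\big)&=F(z(t))+\langle w,z(t)\rangle\ln g(t)\\&\ge\sum_iw_iz_i(t)\,(\alpha_i+\ln w_i-w_it)+\frac{d}{dt}H^*(z(t)).\end{aligned}$$

We integrate over $[0,T]$ and let $T\to\infty$. The sum contributes $\sum_iw_iv_i(\alpha_i+\ln w_i-1)$, and the derivative contributes $H^*(z(T))-H^*(w\circ v)$. Since $z(T)\to0$ and $\inf H=0$, the definition of $H^*$ gives $\liminf H^*(z(T))\ge0$. By (4), the integral is at least $\widehat F(v)$. □

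Part (a) of the next theorem shows that Theorem 3.1 is nearly optimal for inventory constraints when $\kappa$ is small. Part (b) shows that Theorem 5.2 is optimal up to a factor $O(\ln\ln\kappa)$. The proof is in Appendix B.

**Theorem 5.3 (Nested Logit with Inventory Constraints)** *Consider nested logit models with sensitivities in $[1,\kappa]$, arbitrary dissimilarity parameters in $(0,1]$, and inventory constraints.*

*(a) If $1<\kappa\le e$, then every factor below $1+\ln S(\kappa)$ is NP-hard, even with two products per nest.*

*(b) As $\kappa\to\infty$, a factor $(1+o(1))\frac{\ln\kappa}{2\ln\ln\kappa}$ is achievable, and a factor $(1-o(1))\frac{\ln\kappa}{2\ln\ln\kappa}$ is NP-hard.*

## 6. Conclusions

For convex sales constraints that allow zero sales, the market-share method extends to unequal price sensitivities at a cost of exactly Specht's ratio. No efficient method has a better worst case unless P = NP. For models built from a fixed block, any failure of concavity already rules out an approximation scheme, even under inventory constraints.

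Two questions remain. First, under inventory constraints, our bounds do not determine the threshold over all GEV models. They leave the interval $[1+\ln S(\kappa),S(\kappa)]$ when $\kappa\le e$, and a factor of order $\ln\ln\kappa$ when $\kappa$ is large. Second, our hard instances have many constraints with general coefficients. Better guarantees may be possible for the sparse consumption matrices of airline networks.

## Appendix A: Proof of Lemma 4.2

An instance of Label Cover consists of a bipartite graph with sides $U$ and $X$ and no isolated vertices, together with a map $\pi_{ux}:\Sigma\to\Sigma'$ for each edge $(u,x)$. A labeling gives each $x\in X$ a label in $\Sigma$ and each $u\in U$ a label in $\Sigma'$. It satisfies the edge $(u,x)$ if $\pi_{ux}$ sends the label of $x$ to the label of $u$.

We use the following theorem (Arora et al. 1998, Raz 1998). *For every $\delta>0$, there are finite sets $\Sigma$ and $\Sigma'$ for which it is NP-hard to distinguish instances in which some labeling satisfies every edge from instances in which no labeling satisfies more than a fraction $\delta$ of the edges.*

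Let $M$ be the largest entry of any value of $\xi$. Choose $\eta>0$, then an integer $r$, and then $\delta>0$, so that

$$\eta+M/r+r^2\delta M^5/\eta^4\le\varepsilon/m.\tag{12}$$

**Construction.** The set $K$ consists of all pairs $(x,f)$, where $x\in X$ and $f$ maps $\Sigma$ to the set of values of $\xi$. To draw from $\lambda$, let $x$ be the endpoint of a uniformly random edge, and let the vectors $f(a)$, $a\in\Sigma$, be independent copies of $\xi$. We add a dummy label $*$, with $f(*)=\bar\xi$ and $\pi_{ux}(*)=*$.

A *star* is a vertex $u\in U$ with a sequence $x_1,\dots,x_r$ of its neighbors, where repetitions are allowed. For each star, we impose the following requirement on $v\ge0$. There must exist probability distributions $z^1,\dots,z^r$ on $\Sigma\cup\{*\}$ whose images under $\pi_{ux_1},\dots,\pi_{ux_r}$ all equal one distribution $z$, and which satisfy

$$v_{(x_j,f)}\le\sum_{a\in\Sigma\cup\{*\}}z^j(a)\,f(a)\qquad\text{for all }j\text{ and }f.\tag{13}$$

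Let $P$ be the set of all $v$ that meet the requirement of every star. Every entry of a point in $P$ is at most $M$. Putting all mass on $*$ shows that $v_k\equiv\bar\xi$ lies in $P$.

Each star involves a constant number of coordinates of $v$. In these coordinates, its requirement defines a rational polytope that is closed downward in the nonnegative orthant and contains a positive point. Such a polytope is described by nonnegativity together with inequalities that have nonnegative coefficients and positive right sides (Schrijver 1986, Section 9.3). Only a constant number of different polytopes can occur, so each description takes constant time to find. There are at most $|U||X|^r$ stars. Hence we obtain $A$ and $b$ in polynomial time.

**Yes-instances.** Take a labeling that satisfies every edge, and let $a(x)$ be the label of $x$. Set $v_{(x,f)}=f(a(x))$. Then (13) holds with $z^j$ concentrated on $a(x_j)$, and $v_k$ has the distribution of $\xi$.

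**No-instances.** Fix $v\in P$ and a coordinate $i$. Let $\chi_x(f)$ be the indicator that $v_{(x,f),i}>\bar\xi_i$, and define

$$d(x)=\mathbb E_f\big(v_{(x,f),i}-\bar\xi_i\big)^+,\qquad c_x(a)=\mathbb E_f\big[\chi_x(f)\,(f(a)_i-\bar\xi_i)\big].$$

The functions $f\mapsto f(a)_i-\bar\xi_i$, for $a\in\Sigma$, are orthogonal and have norm at most $M$. Bessel's inequality gives $\sum_ac_x(a)^2\le M^2$. So $c_x(a)\le M$, and the list $L(x)=\{a\in\Sigma:c_x(a)>\eta\}$ has at most $M^2/\eta^2$ elements.

Consider a star. Subtract $\bar\xi_i$ from coordinate $i$ of (13), multiply by $\chi_{x_j}(f)$, and average over $f$. This gives

$$d(x_j)\le\sum_{a\in\Sigma}z^j(a)\,c_{x_j}(a)\le\eta+M\,z\big(\pi_{ux_j}(L(x_j))\big).$$

If the $r$ sets $\pi_{ux_j}(L(x_j))$ are pairwise disjoint, it follows that $\frac1r\sum_jd(x_j)\le\eta+M/r$. In all cases, this average is at most $M$.

Now draw a random star. Let $u$ be the endpoint of a uniformly random edge, and let $x_1,\dots,x_r$ be independent uniform neighbors of $u$. Let $\gamma$ be the probability that $\pi_{ux_1}(L(x_1))$ and $\pi_{ux_2}(L(x_2))$ intersect.

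We bound $\gamma$ by means of a random labeling. Give each $x$ a uniform element of $L(x)$. Independently, for each $u$, pick a uniform neighbor $x'$, and give $u$ the image under $\pi_{ux'}$ of a uniform element of $L(x')$. Use arbitrary labels where lists are empty. In expectation, this labeling satisfies at least a fraction $\gamma\eta^4/M^4$ of the edges. Therefore $\gamma\le\delta M^4/\eta^4$.

By a union bound, the $r$ sets fail to be pairwise disjoint with probability at most $r^2\delta M^4/\eta^4$. Each $x_j$ is distributed as the endpoint of a random edge. Hence $\mathbb E_xd(x)$ is at most the left side of (12). Summing over the $m$ coordinates proves the lemma. □

## Appendix B: Proof of Theorem 5.3

For a nest with $m$ products and parameter $\tau$, we have

$$F_B(v)=F^\circ(v)+\tau\sum_iw_iv_i\ln\frac{|v|}{v_i},\qquad\text{where }F^\circ(v)=\sum_iw_iv_i(\alpha_i-\ln|v|).$$

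Both functions extend continuously to the nonnegative orthant, and $0\le F_B-F^\circ\le\tau|v|\ln m$.

For the lower bounds, it is enough by Theorem 5.1 to find sensitivities, intercepts and a random vector $\xi\ge0$ with $\bar\xi>0$ for which

$$\mathbb EF^\circ(\xi)\Big/\max_{0\le v\le\bar\xi}F^\circ(v)\tag{14}$$

is large. Indeed, we can replace $\xi$ by the positive vector $(1-\eta)\xi+\eta\bar\xi$, which has the same mean. As $\eta$ and $\tau$ tend to zero, the resulting ratio in the definition of $\Gamma$ tends to (14).

**Part (a).** Take $\beta=(1,\kappa)$. Let $x$ attain the maximum in (1), so that $V:=1+(\kappa-1)x=(\kappa-1)/\ln\kappa$. Let $\xi=(1,0)$ with probability $1-x$, and $\xi=(0,\kappa)$ with probability $x$. Set $\alpha_i=\ln V+\beta_i/V$. With $r=|v|/V$ and $y=\langle w,v\rangle$, we have

$$F^\circ(v)=r+y\ln(1/r).$$

It follows that $\mathbb EF^\circ(\xi)=1+\ln V-x\ln\kappa=1+\ln S(\kappa)$.

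We claim that $y^2\le r$ on the box $0\le v\le\bar\xi=(1-x,\kappa x)$. Since $y^2-r$ is convex in $v$, it suffices to check the corners. Equality holds at $0$ and at $\bar\xi$. At $(0,\kappa x)$, the claim reads $Vx\le\kappa$, which is true. At $(1-x,0)$, it reads $V(1-x)\le1$. This is equivalent to $V\ge\kappa-1$, which holds because $\kappa\le e$.

For $0<r\le1$, we have $\ln(1/r)\le(1-r)/\sqrt r$. Hence $F^\circ\le1$ on the box, and (14) is at least $1+\ln S(\kappa)$.

**Hardness in part (b).** Let $m=\lfloor\ln\kappa\rfloor$ and $\ell=\ln m$. For $j=1,\dots,m$, set $\beta_j=e^j$ and $\alpha_j=j+\ell$. Choose $j$ uniformly, and let $\xi$ be $\beta_j$ times the $j$-th unit vector. Then $F^\circ(\xi)=\ell$ for every outcome.

Let $0\le v\le\bar\xi$ with $v\ne0$. Put $y_j=w_jv_j$ and $r_j=\beta_j/|v|$. Then $y_j\le1/m$ and $\sum_jy_jr_j=1$. Hence

$$F^\circ(v)=\frac1m+\sum_jy_j\Big(\ell+\ln r_j-\frac{r_j}m\Big)\le\frac1m+\frac1m\sum_j\Big(\ell+\ln r_j-\frac{r_j}m\Big)^+.$$

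The expression in parentheses equals $2\ell+\ln(r_j/m)-r_j/m$. For large $m$, it is negative whenever $r_j/m\ge3\ell$. Thus a positive term requires $0<\ell+\ln r_j<T$, where $T=2\ell+\ln(3\ell)$. The numbers $\ell+\ln r_j$ are spaced one apart, so the sum is at most $(T+1)^2/2=(2+o(1))\ell^2$. Therefore (14) is at least $(1-o(1))\,m/(2\ell)$, as required.

**Achievability in part (b).** Consider one nest, with any parameter $\tau$. Write $y_i=w_iv_i$ and $y=\sum_iy_i$, and define

$$\widetilde F(v)=\sum_iy_i\big(\alpha_i-\tau\ln v_i-(1-\tau)\ln\beta_i\big)-(1-\tau)\,y\ln y.$$

This function is concave. It bounds $F_B$ from above, because $y\ln(|v|/y)\ge\sum_iy_i\ln\beta_i$. We maximize over the feasible shares the perspective of the sum of these functions over the nests. By (11), it remains to find, in each nest, a vector $v'\le v$ with $F_B(v')\ge\widetilde F(v)/\rho$ for the desired factor $\rho$. Zero entries are allowed by continuity, so we may assume that $\widetilde F(v)>0$.

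Fix $h>0$ and cut the real line into intervals of length $h$. Group the products according to the interval that contains $\ln\beta_i$. There are at most $(\ln\kappa)/h+2$ nonempty groups. For a group $W$, let $b_W$ be the right endpoint of its interval, let $y_W=\sum_{i\in W}y_i$, and let $v_W$ agree with $v$ on $W$ and vanish elsewhere.

Under a uniformly random shift of the intervals, each $\ln\beta_i$ lies at expected distance $h/2$ from its right endpoint. So some shift satisfies

$$\sum_Wy_Wb_W\le\sum_iy_i\ln\beta_i+yh/2.$$

Fix such a shift, and put $\theta=ye^{-h/2}$. Since $|v_W|\le e^{b_W}y_W$, we obtain

$$\begin{aligned}\sum_WF_B(v_W)&\ge\sum_iy_i(\alpha_i-\tau\ln v_i)-(1-\tau)\sum_Wy_W(b_W+\ln y_W)\\&\ge\widetilde F(v)-(1-\tau)\sum_Wy_W\ln\frac{y_W}{\theta}.\end{aligned}$$

Let $t_W=\min\{1,\theta/y_W\}$. By (2),

$$\frac{F_B(t_Wv_W)}{t_W}=F_B(v_W)+y_W\Big(\ln\frac{y_W}{\theta}\Big)^+.$$

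Combining the last two displays gives $\sum_WF_B(t_Wv_W)/t_W\ge\widetilde F(v)$. Moreover,

$$\sum_W\frac1{t_W}\le\sum_W\Big(1+\frac{y_W}{\theta}\Big)\le\rho:=\frac{\ln\kappa}{h}+2+e^{h/2}.$$

Hence some group satisfies $F_B(t_Wv_W)\ge\widetilde F(v)/\rho$. A group consists of products that are consecutive in the order of their sensitivities, so we can find it by trying $O(m^2)$ candidates.

Finally, the choice $h=2\ln\ln\kappa-4\ln\ln\ln\kappa$ gives $\rho=(1+o(1))\ln\kappa/(2\ln\ln\kappa)$. □
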